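# Contrastive Learning with Incomplete Captions: Spurious Words, Critical Temperature and Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A caption can misname what an image shows, and it can leave things out. The sparse coding analysis of Sun, Zhang, Li and Wang treats these as one defect, which recaptioning repairs. We prove that for population minimizers of contrastive losses they act in opposite directions: omissions undo the harm of wrong words.

Suppose images contain $k$ of $d$ features and captions mention $r$ of them, with a constant error rate. Minimizers of the CLIP loss pass from ignoring the confused distinction to scoring it Bayes-optimally at inverse temperature $\sqrt{kr}\log d$, for every batch size. For the spectral loss the bottleneck is width. If words are kept with probability $\rho$ and misnamed with probability $\varepsilon$, the critical width is $d^{\lceil\kappa\rceil}$ for non-integer $\kappa=2\log(1-2\varepsilon)/\log\rho$. We compute the limiting zero-shot margin and find that accuracy is not monotone in width. For the original ReLU encoders of width $d^{1.01}$, the threshold is $\rho=(1-2\varepsilon)^2$.

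## 1 Introduction

Vision-language models such as CLIP [2] are trained on noisy web captions, which are now often rewritten by a captioning model. Sun et al. [1] analyze this practice in a sparse coding model with two kinds of misalignment. A *spurious* word names a feature that is absent from the image, and a *missing* word fails to name one that is present. A single parameter controls both, and recaptioning reduces both.

Experiments suggest that the two should be separated. Liu et al. [3] find that discarding most of a synthetic caption improves retrieval. Cao et al. [4] report that long, higher-quality captions underperform when used alone. This leads to the following question.

> When some words are wrong, do missing words add to the damage or reduce it? How complete can a caption be before the model stops distinguishing the features that captions confuse?

**Contributions:** We answer this question with matching upper and lower thresholds for two losses. Table 1 compares the answer with earlier theory.

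**1. A critical temperature determined by caption length.** The CLIP loss has a transition at inverse temperature $\sqrt{kr}\log d$. At unrestricted width, the transition window is $O(1)$, uniformly in the batch size.

**2. An effective caption length.** In the large-batch limit, a model trained on a mixture of lengths at inverse temperature $\gamma\log d$ keeps a nonvanishing margin exactly on captions shorter than $\gamma^2/k$.

**3. A critical width and an exact margin for the spectral loss.** For small error rates, the width exponent is governed by the ratio of wrong words to missing words. Reducing both rates can therefore raise it. The first threshold also holds for the ReLU encoders of [1], with additive noise.

Table 1: Theoretical accounts of omitted caption content.

| Work | Encoders | Object studied | Effect of omissions |
|---|---|---|---|
| Sun et al. [1] | ReLU | SGD on the spectral loss | Harmful, together with spurious words |
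| Xue et al. [5] | Linear | Contrastive minimizers | Reduce robustness |
| Cai et al. [6] | Smooth | Alignment–entropy minimizers | Omitted and perturbed variables are both discarded |
| This paper | Arbitrary; ReLU | CLIP and spectral minimizers | Restore perturbed features, at sharp thresholds |

### 1.1 Related Works

**Feature suppression.** Easy shared features can suppress others [7]. Robinson et al. [8] construct minimizers that suppress a feature, and observe that temperature changes which features are learned. Xue et al. [9] identify limited embedding dimension as a cause. Lo [10] shows that scores which ignore word binding can be nearly optimal. Closest in spirit, Tamkin et al. [11] prove in a linear model that corrupting one feature can speed the learning of others. Our deletions treat all words alike, and they change the minimizers themselves.

**Spectral analyses.** Minimizing the spectral loss is a low-rank approximation problem [12, 13]. Saunshi et al. [14] show that unwanted invariant functions can fill the embedding. Cabannes et al. [15] show that noise and cropping attenuate high-order parities. Our spectral results build on these two ideas and determine the resulting width exponent and zero-shot margin.

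## 2 Problem Formulation and Algorithm

Let $P$ be the law of a positive pair $(x,y)$, with marginals $\mu,\nu$. The image and text encoders $f,h$ take values in $\mathbb R^m$.

For the **CLIP loss**, embeddings are unit vectors and the score is $s(x,y)=\beta\langle f(x),h(y)\rangle$, with a prescribed inverse temperature $\beta>0$. With $B$ independent negatives $x_i\sim\mu$ and $y_i\sim\nu$,

$$L_B(s)=\tfrac12\mathbb E\log\Big(1+\sum_{i=1}^B e^{s(x,y_i)-s(x,y)}\Big)+\tfrac12\mathbb E\log\Big(1+\sum_{i=1}^B e^{s(x_i,y)-s(x,y)}\Big).$$

The limit of $L_B-\log B$ is

$$L_\infty(s)=-\mathbb E_Ps+\tfrac12\mathbb E_\mu\log\mathbb E_\nu e^s+\tfrac12\mathbb E_\nu\log\mathbb E_\mu e^s.$$

For the **spectral loss**, embeddings are unnormalized, $s=\langle f,h\rangle$, and

$$L_{\rm sp}(s)=-2\mathbb E_Ps+\mathbb E_{\mu\otimes\nu}s^2.$$

Up to rescaling, this is the population version of the loss in [1].

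### 2.1 Training Framework

(S1) **Shortening:** Delete randomly chosen words from each caption.

(S2) **Pre-training:** Minimize the population loss on the resulting pairs.

Stage (S1) uses no clean data and no knowledge of which words are wrong.

### 2.2 Downstream Task

An image $x$ is compared with a correct prompt $y^+$ and a prompt $y^-$ in which one word is replaced by its spurious partner. The **margin** is

$$\Delta=s(x,y^+)-s(x,y^-).$$

The prediction is correct when $\Delta>0$. With one-word prompts, this is zero-shot classification between two confusable classes.

## 3 Technical Assumptions and Setups

### 3.1 Backbone of the Encoders

For the CLIP loss, the encoders are arbitrary. The width is *unrestricted* if $m$ is at least the total number of possible images and captions. For the spectral loss, we consider all odd square-integrable encoders, as well as the following subclass from [1].

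**Definition 3.1.** Let $\mathcal S_b(t)=(t-b)_+-(-t-b)_+$. *ReLU encoders* have coordinates $f_i(x)=\mathcal S_{b_i}(\langle w_i,x\rangle)$ and $h_i(y)=\mathcal S_{b_i}(\langle w_i',y\rangle)$, with trainable $w_i,w_i'$ and $b_i\ge0$.

### 3.2 Data Model

**Assumption 3.1 (Sparse coding).** We have $x=\mathbf Mz_x+\xi_x$ and $y=\mathbf Hz_y+\xi_y$. Each dictionary has $d$ orthonormal columns, and the noises are independent $\mathcal N(0,\sigma_\xi^2\mathbf I)$ vectors. The features form $n=d/2$ confusable pairs $A=\{j,j'\}$. In an image, each pair is either zero or *active*. Active pairs independently take a uniform value in $\{\pm e_j,\pm e_{j'}\}$.

The caption keeps some of the active pairs as its words. Each word is independently replaced by its partner, with the same sign, with probability $\varepsilon\in(0,1/2)$.

We use two rules for activity and omission.

**Assumption 3.2 (Fixed sizes).** An image has $k$ uniformly chosen active pairs. Its caption keeps a uniform subset of $r$ of them. Here $1\le r\le k$, $d\ge4k$ and $\sigma_\xi=0$.

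**Assumption 3.3 (Independent omissions).** Pairs are independently active with probability $p=2C_z/d$, for a constant $C_z>0$. Each active pair is independently kept with probability $\rho\in(0,1]$. The noise satisfies $\sigma_\xi^2\le d^{-1/2}$.

Taking $\rho=1$ and $\varepsilon=C_s$ gives the misalignment probabilities of [1, Assumptions 3.3 and B.1]. We make partners mutually exclusive so that replacement is unambiguous.

### 3.3 Zero-Shot Test Data

Under Assumption 3.2, $y^+$ lists $r$ uniformly chosen features of $x\sim\mu$ correctly, and $y^-$ replaces a uniformly chosen one.

Under Assumption 3.3, choose $j$ uniformly and condition the image on $z_x^j=1$. The prompts are $\mathbf H_j$ and $\mathbf H_{j'}$, each with fresh noise. Let $N$ count the other active pairs in the image. It converges in law to $\mathrm{Poisson}(C_z)$.

## 4 Main Results

### 4.1 Intuition and Informal Insights

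Each pair has a **coarse** coordinate $u_A=z^j+z^{j'}$ and a **fine** coordinate $v_A=z^j-z^{j'}$. A wrong word preserves $u_A$ and flips $v_A$. The loss therefore prefers coarse information, while the downstream task needs fine information.

**(I) Coarse features consume the logit range.** Normalized coarse embeddings give each shared word a logit of $\beta/\sqrt{kr}$. A given word appears in a random image with probability of order $1/d$. Coarse information remains profitable until its logit reaches $\log d$, which happens sooner for short captions.

**(II) Coarse conjunctions consume the width.** Put $\theta=(1-2\varepsilon)^2$. A fine feature has squared cross-modal correlation $\rho\theta$. There are order $d^D$ conjunctions of $D$ coarse features, each with squared correlation about $\rho^D$. Omissions hurt these conjunctions more than they hurt single features.

### 4.2 Critical Temperature for the CLIP Loss

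**Theorem 4.1 (Critical temperature).** *Suppose Assumptions 3.1 and 3.2 hold. Let $m\ge d$, $1\le B<\infty$ and $c=\beta/\sqrt{kr}$. There is a constant $C$, depending only on $k$ and $\varepsilon$, such that every minimizer of $L_B$ satisfies the following.*

*(a) $\mathbb E\Delta^2\le C\beta e^c/d$.*

*(b) If the width is unrestricted and $c\le\log\frac{\varepsilon^2d}{2kr}$, then both encoders depend only on coarse coordinates. In particular, $\Delta=0$.*

*(c) $\mathbb E\min\big\{1,\big(\Delta-\log\frac{1-\varepsilon}{\varepsilon}\big)^2\big\}\le Cde^{-c}$.*

**Remark 4.1.** At unrestricted width, the transition lies at $\beta=\sqrt{kr}\log d+O(1)$. Its leading term is the same at every $m\ge d$, and does not involve the error rate. In case (b), exchanging partners leaves the image embedding unchanged, so no other prompt or downstream classifier can distinguish them.

**Theorem 4.2 (Effective caption length).** *In Assumption 3.2, draw $r$ independently of the image from a fixed distribution on $\{1,\dots,k\}$. Fix $k,\varepsilon$ and $\gamma>0$, with $\gamma^2/k$ not an integer, and let $\beta=\gamma\log d$. For every minimizer of $L_\infty$ at unrestricted width, the margin $\Delta_r$ at each length $r$ in the support is deterministic. As $d\to\infty$,*

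$$\Delta_r\longrightarrow\begin{cases}\log\frac{1-\varepsilon}{\varepsilon},&r<\gamma^2/k,\\[2pt]0,&r>\gamma^2/k.\end{cases}$$

**Remark 4.2.** Shortening any fixed positive fraction of captions to one word gives correct zero-shot classification once $\gamma>\sqrt k$. The same model still has vanishing sensitivity to a wrong word in captions longer than $\gamma^2/k$.

### 4.3 Critical Width for the Spectral Loss

Define

$$\kappa=\frac{\log\theta}{\log\rho},\qquad \widehat\Delta=\frac{p\,\Delta}{2(1-2\varepsilon)},\qquad Q_J(N)=\sum_{i=0}^J[t^i]\,(1-\rho t)^Ne^{\rho C_zt}.$$

Here $[t^i]$ extracts a coefficient. We set $\kappa=\infty$ when $\rho=1$, and $Q_J=0$ when $J<0$.

**Theorem 4.3 (Margin at polynomial width).** *Suppose Assumptions 3.1 and 3.3 hold. Fix an integer $D\ge2$, a value $\kappa\in(0,\infty]\setminus\{1,\dots,D-1\}$, and $\varepsilon_0<1/2$. Let $d\to\infty$ with*

$$d^{D-1}\ll m\ll d^D,\qquad d^{-O(1)}\le\varepsilon\le\varepsilon_0,\qquad\rho=\theta^{1/\kappa}.$$

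*Suppose odd encoders have spectral loss within $o(\varepsilon d)$ of the infimum over odd encoders of width $m$. Then, with $J=D-2-\lfloor\kappa\rfloor$,*

$$\widehat\Delta-Q_J(N)\longrightarrow0\quad\text{in probability}.$$

*If $J<0$ and $\sigma_\xi=0$, every exact minimizer has $\Delta=0$ for large $d$.*

**Remark 4.3.** Let $\kappa$ be finite and non-integer. The normalized margin vanishes in every regime below width $d^{\lceil\kappa\rceil}$. In the next regime $Q_0=1$, so accuracy tends to one. In the regime after that, $Q_1=1-\rho(N-C_z)$ is negative with positive limiting probability. Additional width therefore brings back a constant error.

The theorem allows both $\varepsilon$ and $1-\rho$ to be $\Theta(1/d)$, the order obtained by recaptioning in [1, Theorem 4.3]. In that case $\kappa\sim4\varepsilon/(1-\rho)$, so only the ratio of the two rates determines the exponent.

**Theorem 4.4 (Threshold for ReLU encoders).** *Suppose Assumptions 3.1 and 3.3 hold, with $\varepsilon,\rho$ fixed. Let $d\ll m\ll d^2$ and $m\sigma_\xi\log d=o(d)$. If ReLU encoders have spectral loss within $o(d)$ of the infimum over their class, then in probability*

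$$\widehat\Delta\longrightarrow\begin{cases}1,&\rho<(1-2\varepsilon)^2,\\0,&\rho>(1-2\varepsilon)^2.\end{cases}$$

**Remark 4.4.** The hypotheses cover the width $m=d^{1.01}$ used in [1]. That paper follows an SGD trajectory with scheduled biases, and the leading terms of its neurons each involve one pair. In our model, networks of exactly that form have loss at least $-d$, whereas the optimum is $-\Theta(m)$ (Appendix F). Our theorem thus concerns different solutions, and uses no convergence claim from [1].

## 5 Numerical Illustration

These examples evaluate our limiting formulas. They are not training experiments.

**Temperature.** Take $k=9$, $\beta=4\log d$ and unrestricted width. Complete captions with 1% wrong words produce an exact tie between partners. One-word captions with 49% wrong words produce accuracy tending to one.

**Width.** Take $C_z=4$, $\varepsilon=0.1$ and $\rho=0.6$, so that $\kappa\approx0.87$. Accuracy tends to 100% for $d\ll m\ll d^2$, and to about 78.5% for $d^2\ll m\ll d^3$. Improving the captions to $\varepsilon=0.01$ and $\rho=0.99$ gives $\kappa\approx4.02$ and raises the critical width to $d^5$.

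## 6 Conclusion

When temperature or width is limited, missing words counteract spurious ones. Shortening captions lowers the critical inverse temperature from $k\log d$ to $\sqrt k\log d$, and can lower the critical width from any power of $d$ to $d$. These results concern population minimizers with pairwise confusions. Training dynamics, finite samples and learned temperatures remain open.

---

Appendices A and B collect notation and lemmas. Appendices C–F prove Theorems 4.1–4.4 in order.

## A Preliminaries

Under Assumption 3.2, put

$$\chi=\sqrt{r/k},\qquad\zeta=\frac{kre^c}{d},\qquad\omega=\tfrac12\log\frac{1-\varepsilon}{\varepsilon},\qquad\ell(t)=\log(1+Be^{-t}).$$

Thus $\beta\chi=cr$. Write $\bar f=\mathbb E[f\mid u(x)]$, $f_\perp=f-\bar f$ and $a_f^2=\mathbb E\|f_\perp\|^2$, and likewise for $h$. Let $\operatorname{Cov}(f,h)=\mathbb E_P\langle f,h\rangle-\langle\mathbb Ef,\mathbb Eh\rangle$. The CLIP losses are convex in $s$, and Jensen's inequality gives

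$$L_B\ge\ell\big(\beta\operatorname{Cov}(f,h)\big),\qquad L_\infty\ge-\beta\operatorname{Cov}(f,h).\tag{1}$$

Let $G$ be the group generated by permutations of the pairs and sign changes of individual $u_A$ and $v_A$. It preserves $P$. It acts transitively on images, on captions of a given length, on coarse patterns $(u(x),u(y))$ of positive pairs, and on test triples.

At unrestricted width, embeddings of any dimension can be placed isometrically in $\mathbb R^m$. If scores $s,s'$ are feasible at inverse temperatures $\beta_1,\beta_2$, weighted concatenation therefore makes $(1-t)s+ts'$ feasible at $(1-t)\beta_1+t\beta_2$, for $0\le t\le1$.

## B Technical Lemmas

**Lemma B.1 (Correlation bound).** *For unit-norm encoders, put $\tau=\sqrt{(1-a_f^2)(1-a_h^2)}$. Then*

$$\operatorname{Cov}(\bar f,\bar h)\le\chi\tau,\qquad\mathbb E_P\langle f_\perp,h_\perp\rangle\le(1-2\varepsilon)\chi a_fa_h,$$

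*and consequently*

$$\operatorname{Cov}(f,h)\le\chi\big(1-\varepsilon(a_f^2+a_h^2)\big).\tag{2}$$

*Proof.* We begin with the standard down-up argument (cf. [16]). Let $X_t$ be a uniform configuration of $t$ words, and obtain $X_{t-1}$ by deleting a uniform word. Let $\eta_t$ be their squared maximal correlation, with $\eta_1=0$. For centered $g$,

$$\mathbb E\big(\mathbb E[g(X_t)\mid X_{t+1}]\big)^2=\frac{\mathbb Eg^2+t\,\mathbb E[g(S,w)g(S,w')]}{t+1}.$$

Here $S$ has $t-1$ words, and $w,w'$ come from two distinct unused pairs. Sampling without replacement has nonpositive covariance. The last expectation is therefore at most $\mathbb E(\mathbb E[g\mid S])^2\le\eta_t\mathbb Eg^2$.

Induction gives $\eta_t\le(t-1)/t$. Multiplying these bounds shows that $X_k$ and $X_r$ have maximal correlation at most $\chi$.

Replacement fixes $\bar h$. It multiplies a product of $l\ge1$ fine signs by $(1-2\varepsilon)^l$, so it contracts $h_\perp$ by a factor of at most $1-2\varepsilon$. This proves the first two bounds.

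The coarse–fine cross terms vanish, because each of $v(x)$ and $v(y)$ is uniform on its support given $(u(x),u(y))$. Finally, (2) follows from $\tau\le1-(a_f^2+a_h^2)/2$ and $a_fa_h\le(a_f^2+a_h^2)/2$. ∎

Say that $x$ and $y$ *match* if $\langle u(x),u(y)\rangle=r$. In the next lemma, expectations and probabilities refer to independent $x,y$. By symmetry, conditioning on either one does not change them.

**Lemma B.2 (Two linear scores).**

*(i) The score $s_1=c\langle u(x),u(y)\rangle$ is feasible at width $n$. It equals $\beta\chi$ on positive pairs, and $1\le\mathbb Ee^{s_1}\le e^\zeta$. Hence $L_B(s_1)\le\ell(\beta\chi-\zeta)$.*

*(ii) If $c\ge\max\{\omega,\log d\}$, the score*

$$s_2=(c-\omega)\langle u(x),u(y)\rangle+\omega\langle v(x),v(y)\rangle$$

*is feasible at width $d$. The density of $P$ with respect to $\mu\otimes\nu$ is proportional to $e^{s_2}\mathbf 1\{\text{match}\}$. A match has probability $q_0\asymp d^{-r}$, and $e^{s_2}\asymp e^{cr}$ on matches. Moreover,*

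$$\mathbb E[e^{s_2}\mid\text{no match}]\le C(e^c/d)^{r-1}.$$

*All constants depend only on $k$ and $\varepsilon$.*

*Proof.* (i) Use $f=u(x)/\sqrt k$ and $h=u(y)/\sqrt r$. Let $O$ count the pairs active in both $x$ and $y$. Any $i$ specified pairs are all active in $x$ with probability at most $(k/n)^i$. Hence

$$\mathbb Ee^{s_1}=\mathbb E(\cosh c)^O\le\Big(1+\frac kn(\cosh c-1)\Big)^r\le e^\zeta.$$

The loss bound follows from concavity of the logarithm.

(ii) Use the vector $(\sqrt{c-\omega}\,u,\sqrt\omega\,v)$, divided by $\sqrt{ck}$ for images and by $\sqrt{cr}$ for captions. On a match, each replacement multiplies both $P$ and $e^{s_2}$ by $e^{-2\omega}$. Also, $q_0=2^{-r}\binom kr/\binom nr\le1/2$.

The probability that exactly $i$ caption words agree with the image in their coarse coordinate is $O(d^{-i})$. On that event $s_2\le ci+\omega r$. Sum over $i\le r-1$. ∎

**Lemma B.3 (Stability of truncation).** *Let $T$ be a finite-rank contraction between separable Hilbert spaces. Let $(\psi_i)$ be an orthonormal eigenbasis of $T^*T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $T_m$ agree with $T$ on $\psi_1,\dots,\psi_m$ and vanish on the rest. For $S$ of rank at most $m$, put*

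$$\mathcal E=\|T-S\|_{\rm HS}^2-\sum_{i>m}\lambda_i.$$

*Then $\mathcal E\ge0$. If $0<g\le1$ and $|\lambda_i-\lambda_m|\ge g$ for all $i\in I$, then*

$$\sum_{i\in I}\|(S-T_m)\psi_i\|^2\le2\mathcal E/g.$$

*Proof.* Choose an orthogonal projection $R$ of rank $m$ with $SR=S$. Put $r_i=\|R\psi_i\|^2$, so that $\sum_ir_i=m$. Pythagoras gives

$$\mathcal E=\|S-TR\|_{\rm HS}^2+\sum_{i\le m}(\lambda_i-\lambda_m)(1-r_i)+\sum_{i>m}(\lambda_m-\lambda_i)r_i.$$

Furthermore, $\|(TR-T_m)\psi_i\|^2$ is at most $1-r_i$ for $i\le m$, and at most $r_i$ otherwise. Apply $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and sum over $I$. ∎

## C Critical Temperature: Proof of Theorem 4.1

### C.1 Vanishing margin

Compare a minimizer with $s_1$. Since $\ell$ is decreasing, (1), (2) and Lemma B.2(i) give

$$\beta\chi\varepsilon(a_f^2+a_h^2)\le\zeta.\tag{3}$$

Both prompts have law $\nu$, and they share their coarse coordinates. Therefore

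$$\mathbb E\Delta^2\le\beta^2\,\mathbb E\|h_\perp(y^+)-h_\perp(y^-)\|^2\le4\beta^2a_h^2\le\frac{4\beta\zeta}{\chi\varepsilon}.$$

This proves (a).

### C.2 Exact loss of fine features

The hypothesis of (b) is $\zeta\le\varepsilon^2/2$. We show that any norm spent on fine coordinates would be better spent on coarse ones.

*Symmetrization.* Replace $f(x)$ by $|G|^{-1/2}(f(gx))_{g\in G}$, and likewise for $h$. This preserves $a_f,a_h$ and, by convexity, optimality. Now $\|\bar f(x)\|$ and $\|\bar h(y)\|$ are constant. Averaging over fine signs removes the cross terms, so

$$s=\bar s+s_\perp,\qquad\bar s=\beta\langle\bar f,\bar h\rangle,\qquad s_\perp=\beta\langle f_\perp,h_\perp\rangle.$$

The score $\bar s$ is $G$-invariant and feasible at inverse temperature $\beta\tau$.

Suppose $q=\beta\chi(1-\tau)$ is positive. Since $1-\tau\le a_f^2+a_h^2$, inequality (3) gives $q\le\varepsilon/2$.

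*Gain from the fine part.* Differentiate $L_B$ at $\bar s$ in the direction $s_\perp$. The softmax weights depend only on coarse coordinates, so the terms evaluating $s_\perp$ on negative pairs have mean zero.

Let $\pi_0$ be the softmax weight of the positive pair. By transitivity, $\mathbb E[\pi_0\mid x,y]$ is constant. The derivative is thus $-(1-\mathbb E\pi_0)\mathbb E_Ps_\perp$, where $\mathbb E\pi_0$ is averaged over both directions of the loss. Jensen's inequality gives

$$1-\mathbb E\pi_0\le W:=1-e^{-L_B(\bar s)}.$$

Using convexity, Lemma B.1 and $a_fa_h\le1-\tau$, we obtain

$$L_B(s)\ge L_B(\bar s)-W(1-2\varepsilon)q.\tag{4}$$

*Gain from more coarse signal.* Write $L_B(\bar s)=\ell(t_0)$. By (1) and Lemma B.1, $t_0\le\beta\chi-q$.

Let $s_1'$ be the score of Lemma B.2(i) at inverse temperature $\beta'=\beta+(2\varepsilon-q)/\chi$. Its parameter $\zeta'$ satisfies $\zeta'\le e\zeta<2\varepsilon^2$. With $\delta=2\varepsilon-\zeta'$, we have $L_B(s_1')\le\ell(t_0+\delta)$. Hence

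$$L_B(\bar s)-L_B(s_1')\ge-\log\big(1-W(1-e^{-\delta})\big)\ge W(\delta-\delta^2/2)>2\varepsilon(1-2\varepsilon)W.$$

Take $t=q/(2\varepsilon)$. Then $(1-t)\beta\tau+t\beta'=\beta$, so $(1-t)\bar s+ts_1'$ is feasible. By convexity, its loss is strictly below the right side of (4). This contradicts optimality. Thus $q=0$ and $a_f=a_h=0$, proving (b).

### C.3 Recovery of fine features

We may assume $c\ge\max\{\omega,\log d\}$, since otherwise (c) holds by enlarging $C$.

As in [17], each half of $L_B$ is the cross-entropy for locating the positive in a shuffled list of $B+1$ candidates. It equals a constant plus $\mathbb E\,\mathrm{KL}(\pi^*\|\pi_s)$, where $\pi^*$ is the true posterior and $\pi_s$ is the softmax. Let $M\sim1+\mathrm{Bin}(B,q_0)$ count the matching candidates, and put $b_*=\min\{1,Bq_0\}$.

*Upper bound.* By Lemma B.2(ii), $\pi^*$ is $\pi_{s_2}$ conditioned on matching. Also, $\mathbb E(1/M)\le\min\{1,1/(Bq_0)\}$. In either direction,

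$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi_{s_2})=\mathbb E\log\Big(1+\frac{\sum_{\text{no match}}e^{s_2}}{\sum_{\text{match}}e^{s_2}}\Big)\le CB\Big(\frac{e^c}d\Big)^{r-1}e^{-cr}\,\mathbb E\frac1M\le C'b_*de^{-c}.\tag{5}$$

For a minimizer, each of the two expected divergences is at most twice this bound.

*Lower bound.* Fix a test triple $(x,y^+,y^-)$ and consider lists of captions for $x$. We have $\Pr(M\ge2)\ge b_*/2$.

Before shuffling, condition on which candidates match. They are then independent, and each equals either specified prompt with probability at least $c_0=\varepsilon^r/\binom kr$. If $M\ge2$, split them into two groups of size at least $M/3$. With probability at least $c_0/2$, a fraction at least $c_0/2$ of the first group equals $y^+$. Independently, the same holds for $y^-$ in the second group.

When both events occur, $\pi^*$ gives the copies of each prompt total mass at least $c_1=c_0e^{-2\omega r}/6$. The log-ratio of these two masses under $\pi_s$, minus their log-ratio under $\pi^*$, is exactly $\Delta-2\omega$.

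If the total variation distance $V$ between the two distributions is at most $c_1/2$, it follows that $|\Delta-2\omega|\le4V/c_1$. Pinsker's inequality, applied in both this case and the case $V>c_1/2$, yields

$$\mathbb E[\mathrm{KL}(\pi^*\|\pi_s)\mid x]\ge c_2b_*\min\{1,(\Delta-2\omega)^2\},$$

where $c_2>0$ depends only on $k,\varepsilon$. Average over test triples and compare with (5). The factor $b_*$ cancels, proving (c). ∎

## D Mixed Lengths: Proof of Theorem 4.2

Let $p_r$ be the probability of length $r$, and let $L^{(r)}$ be $L_\infty$ for that length alone. Concavity of the logarithm gives

$$L_\infty(s)\ge\sum_rp_rL^{(r)}(s).\tag{6}$$

Call $r$ *long* if $kr>\gamma^2$, and *short* otherwise. For long $r$, (1) and (2) give $L^{(r)}\ge-\beta\sqrt{r/k}$.

For short $r$, let $I_r$ be the mutual information between image and caption. Then $L^{(r)}+I_r$ is the average of the two expected KL divergences from the true conditional laws to those proportional to $e^s$. In particular, $L^{(r)}\ge-I_r$.

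*Attaining all these bounds together.* Put $\alpha=\beta^{-3/4}$ and

$$f(x)=\Big(\sqrt{1-\alpha^2}\,\frac{u(x)}{\sqrt k},\ \frac{\alpha v(x)}{\sqrt{2k}},\ \frac\alpha{\sqrt2},\ 0\Big).$$

For long captions, use $h=(u(y)/\sqrt r,0,0,0)$. Since $\beta\alpha^2\to0$, the positive score is $\beta\sqrt{r/k}-o(1)$. By Lemma B.2(i), both conditional means of $e^s$ are $1+o(1)$.

For short captions, we realize $s_2-\log Z_r$, where $s_2$ has parameter $c=\log d+\log\log d$ and $Z_r=\mathbb Ee^{s_2}$. Lemma B.2(ii) gives $\log Z_r=O(\log\log d)$. The required first block of $h$ has norm tending to $\sqrt{kr}/\gamma<1$. The next two blocks have norm $O(\log\log d/(\beta\alpha))=o(1)$. The last coordinate can therefore complete $h$ to a unit vector.

Both conditional means of $e^s$ now equal one. By Lemma B.2(ii), each conditional KL divergence is

$$\log\Big(1+\frac{\mathbb E[e^{s_2};\text{no match}]}{\mathbb E[e^{s_2};\text{match}]}\Big)=O(de^{-c})=o(1).$$

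This construction attains (6) and all the individual lower bounds up to $o(1)$. Hence every minimizer attains each individual lower bound up to $o(1)$.

*Margins.* The average of two minimizing scores is feasible. Equality in the convexity of the two log-partition terms forces their difference to be a function of $x$ alone and also of $y$ alone. It is therefore constant. Applying this to the $G$-translates of a minimizer shows that $\Delta_r$ is deterministic.

For short $r$, the conditional KL divergence tends to zero. The true probabilities of $y^+$ and $y^-$ are bounded below and have ratio $e^{2\omega}$. Pinsker's inequality gives $\Delta_r\to2\omega$.

For long $r$, (1) and (2) give $\beta(a_f^2+a_h^2)=o(1)$, with $a_h$ computed at that length. The coarse–fine cross terms have mean zero under the test distribution, so

$$|\Delta_r|=\beta\,\big|\mathbb E\langle f_\perp(x),h_\perp(y^+)-h_\perp(y^-)\rangle\big|\le2\beta a_fa_h\to0.\qquad∎$$

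## E Critical Width: Proof of Theorem 4.3

### E.1 The spectrum

On the five states of one image pair, an orthonormal basis is

$$1,\qquad\frac u{\sqrt p},\qquad\frac v{\sqrt p},\qquad\frac{uv}{\sqrt p},\qquad\frac{u^2-p}{\sqrt{p(1-p)}}.$$

Call the last function *occupancy*. The text basis is the same with $\rho p$ in place of $p$. Conditional expectation maps each text function to a positive multiple of its image counterpart. The squared multipliers are

$$1,\qquad\rho,\qquad\rho\theta,\qquad\rho\theta,\qquad\rho'=\frac{\rho(1-p)}{1-\rho p}.$$

For $p\le1/2$, we have $0\le\log(\rho/\rho')\le2p(1-\rho)$, and so $\rho^{1+2p}\le\rho'\le\rho$.

Products over pairs give singular functions $\varphi_\alpha,\psi_\alpha$. Let $|\alpha|$ count the nonconstant factors, and let $l(\alpha)$ count those of type $v$ or $uv$. The squared singular values satisfy

$$\theta^{l(\alpha)}\rho^{(1+2p)|\alpha|}\le\lambda_\alpha\le\theta^{l(\alpha)}\rho^{|\alpha|}.\tag{7}$$

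A product is odd exactly when it has an odd number of factors of type $u$ or $v$.

Regard encoders as functions of the latent vector and the noise, and identify kernels with Hilbert–Schmidt operators. For odd encoders,

$$L_{\rm sp}(s)=\|s-T\|^2-\|T\|^2,\qquad T=\sum_{\alpha\text{ odd}}\sqrt{\lambda_\alpha}\,\varphi_\alpha\otimes\psi_\alpha.$$

Sort the odd eigenvalues decreasingly. Lemma B.3 gives $L_{\rm sp}\ge L^*:=-\sum_{i\le m}\lambda_i$.

There are $O(d^{D-1})$ indices of degree below $D$. There are $\Omega(d^D)$ odd indices of degree $D$ with $l(\alpha)=0$. Thus, for large $d$,

$$\rho^{(1+2p)D}\le\lambda_m\le\rho^D,\tag{8}$$

and the top $m$ indices can be chosen with degree at most $D$. Their singular functions are bounded by a polynomial in $d$.

Evaluate these functions after rounding $\mathbf M^\top x$ and $\mathbf H^\top y$ to the nearest latent states. Rounding fails with probability $O(de^{-\sqrt d/8})$. The infimum over odd encoders therefore exceeds $L^*$ by a superpolynomially small amount. Consequently, our encoders satisfy $\mathcal E:=L_{\rm sp}-L^*=o(\varepsilon d)$.

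### E.2 The part of the score that determines the margin

Suppose $\alpha$ is odd and $\psi_\alpha(e_j)\ne\psi_\alpha(e_{j'})$. On every other pair, its factor must be nonzero at zero, so it is constant or occupancy. On $\{j,j'\}$, its factor must be $v$ or $uv$, and oddness forces $v$. In particular, $l(\alpha)=1$.

Let $\Pi$ project odd text functions onto the sum of two subspaces: the span of the $\psi_\alpha$ with $l(\alpha)=1$, and the functions orthogonal to all functions of the latent vector. The second subspace has eigenvalue zero. By the previous paragraph, $s$ and $s\Pi$ have the same margin.

Substitute $\rho=\theta^{1/\kappa}$ in (7) and (8). For $l(\alpha)=1$, the exponent $1+|\alpha|/\kappa$ is bounded away from $D/\kappa$. Since $\theta$ is bounded below and $1-\theta\asymp\varepsilon$, every eigenvalue in the range of $\Pi$ is at distance $\Omega(\varepsilon)$ from $\lambda_m$. Those above $\lambda_m$ are exactly the ones with $|\alpha|+\kappa<D$, or equivalently $|\alpha|\le J+1$.

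Lemma B.3 now gives

$$\|s\Pi-s^\circ\|^2=O(\mathcal E/\varepsilon)=o(d),\qquad s^\circ=\sum_{\substack{\alpha\text{ odd},\ l(\alpha)=1\\|\alpha|\le J+1}}\sqrt{\lambda_\alpha}\,\varphi_\alpha\otimes\psi_\alpha.\tag{9}$$

The laws of $(x,y^+)$ and $(x,y^-)$ have densities with respect to $\mu\otimes\nu$ bounded by

$$\Big[d\cdot\frac p4\cdot\frac{\rho p}4(1-\rho p)^{n-1}\Big]^{-1}=O(d).$$

If $\Delta^\circ$ denotes the margin of $s^\circ$, then (9) implies $\mathbb E(\Delta-\Delta^\circ)^2=o(d^2)$.

### E.3 Evaluating the margin

The factor $v$ on the tested pair contributes

$$\sqrt{\rho\theta}\cdot\frac1{\sqrt p}\cdot\frac2{\sqrt{\rho p}}=\frac{2(1-2\varepsilon)}p.$$

An occupancy factor on another pair $A$ contributes $-\rho(u_A(x)^2-p)/(1-\rho p)$. Summing over at most $J$ such factors gives

$$\frac{p\,\Delta^\circ}{2(1-2\varepsilon)}=\sum_{i=0}^J[t^i]\Big(1-\frac{\rho(1-p)t}{1-\rho p}\Big)^N\Big(1+\frac{\rho pt}{1-\rho p}\Big)^{n-1-N}.$$

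Since $np=C_z$ and $N$ is bounded in probability, this differs from $Q_J(N)$ by a quantity tending to zero in probability.

Finally, if $\sigma_\xi=0$, an exact minimizer has $\mathcal E=0$. When $J<0$, (9) then gives $s\Pi=0$, so $\Delta=0$. ∎

## F ReLU Encoders: Proof of Theorem 4.4

ReLU encoders are odd. It suffices to construct one network with loss at most $L^*+o(d)$. Theorem 4.3 then applies with $D=2$, where $J=0$ if $\rho<\theta$ and $J<0$ if $\rho>\theta$.

*Construction.* Choose $m$ functions $g_i$ of the latent vector, with associated numbers $\tilde\lambda_i$, as follows.

- Take every $u_A$, with $\tilde\lambda_i=\rho$.
- If $\rho<\theta$, take every $v_A$, with $\tilde\lambda_i=\rho\theta$.
- Fill the remaining places with conjunctions $\mathcal S_1(u_A+u_{A'})$ for distinct two-element sets $\{A,A'\}$, with $\tilde\lambda_i=\rho^2$.

This is possible because $m\ll d^2$. Let $\varphi_i,\psi_i$ be $g_i$ normalized in $L^2(\mu)$ and $L^2(\nu)$. In each case $\mathbb E_P\varphi_i\psi_i=\tilde\lambda_i^{1/2}$. For example, a conjunction has image and text second moments $p^2/2$ and $\rho^2p^2/2$, and cross moment $\rho^2p^2/2$.

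All eigenvalues of degree at least two are at most $\rho^2$. Hence $\sum_i\tilde\lambda_i\ge-L^*$.

Each $g_i$ is a single neuron whose weight is a signed sum of at most four dictionary columns. Increase its bias by $b_0=\sigma_\xi\log d$, and let $\hat\varphi_i,\hat\psi_i$ be its outputs on noisy inputs, with the same normalizations. The score $\sum_i\tilde\lambda_i^{1/2}\hat\varphi_i\hat\psi_i$ belongs to Definition 3.1, by positive homogeneity in $(w_i,w_i',b_i)$.

*Loss.* Outside an event of probability $O(me^{-\log^2d/8})$, all noise pre-activations are at most $b_0$ in absolute value. There,

$$\hat\varphi_i=(1+O(b_0))\varphi_i,\qquad\hat\psi_i=(1+O(b_0))\psi_i.$$

The exceptional event contributes a superpolynomially small amount to the moments below, since all fixed moments of the outputs are polynomially bounded. The loss is

$$-2\sum_i\tilde\lambda_i^{1/2}\,\mathbb E_P\hat\varphi_i\hat\psi_i+\sum_{i,i'}(\tilde\lambda_i\tilde\lambda_{i'})^{1/2}\langle\hat\varphi_i,\hat\varphi_{i'}\rangle\langle\hat\psi_i,\hat\psi_{i'}\rangle.$$

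The first sum and the diagonal terms total $-\sum_i\tilde\lambda_i+O(mb_0)$. The off-diagonal terms fall into four cases.

- Neurons on disjoint sets of pairs are independent and centered, so they contribute zero.
- Two conjunctions sharing a pair have inner products $O(p)$ on each side. There are $O(md)$ such terms.
- A conjunction and an overlapping single-pair neuron have inner products $O(\sqrt p)$. There are $O(m)$ such terms.
- The neurons for $u_A$ and $v_A$ have inner products $O(b_0)$. There are $O(d)$ such terms.

The loss is therefore at most $L^*+O(mb_0+m/d)=L^*+o(d)$. ∎

*The bound in Remark 4.4.* Suppose every $w_i$ lies in the span of one pair of dictionary columns. Then $\mathbb E[f_i\mid z_x]$ is an odd function of one pair, so it lies in the span of the $d$ functions $u_A,v_A$. Replacing $f$ by $\mathbb E[f\mid z_x]$ cannot increase the spectral loss, and leaves a score of rank at most $d$. Its loss is at least $-\sum_{i\le d}\lambda_i\ge-d$.
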